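# Shrinkage Weights in Regularized Fingerprinting That Are Optimal for Some Fingerprint: A Characterization by Operator Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized fingerprinting estimates scaling factors with a weight matrix obtained by applying a shrinkage rule to the eigenvalues of a sample covariance matrix. Existing work fixes the fingerprints, or averages over their direction, and looks for a good rule. We ask the inverse question: which rules are the best possible for some fingerprint? When the dimension and the number of control runs grow proportionally, a rule has this property under every population spectrum if and only if it is operator monotone in the sense of Löwner. The answer is the same with and without errors-in-variables, for any number of forcings and any signal strength, and with fewer or more control runs than dimensions. The fingerprints are constructed by a Wiener–Hopf factorization. Linear shrinkage is operator monotone, so no nonlinear rule improves on it for all fingerprints. Outside a two-parameter family of spectra, it is strictly more efficient than the oracle minimum variance weight for some fingerprints. In contrast, a positive polynomial rule of degree two or more is optimal for no fingerprint in any spiked covariance model.

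## 1 Introduction

Detection and attribution studies regress an observed climate field on the fingerprints of external forcings. The coefficients, called scaling factors, are estimated by generalized least squares (GLS), or by generalized total least squares (GTLS) when the fingerprints are noisy (Allen and Stott, 2003). Both methods need a weight matrix, which must be learned from control runs whose number is comparable to the dimension.

The usual weight keeps the eigenvectors of the sample covariance matrix and shrinks its eigenvalues. Ribes et al. (2013) used the linear shrinkage of Ledoit and Wolf (2004). Li et al. (2020) proposed the nonlinear minimum variance shrinkage of Ledoit and Wolf (2017). They argued that it is optimal for GLS and more efficient than linear shrinkage for GTLS, treating the fingerprints as isotropic. Li and Li (2025, 2026) chose the best linear rule, and the best polynomial rule, for the fingerprints at hand. Optimal rules for given signals have also been studied in testing (Robinson and Latimer, 2025) and in prediction (Lecoiu et al., 2026; Lu et al., 2026).

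The merit of a rule depends on how the signal lies relative to the covariance, as Bartz (2016) observed in classification. This suggests the inverse question. *Given a shrinkage rule, is there a fingerprint for which no other rule does better?* If there is, no uniform improvement on the rule is possible. If there is not, the rule loses efficiency in every application.

We know of answers only in special cases. The identity weight is optimal for GLS when the design spans eigenvectors of the covariance matrix (Anderson, 1948; Kruskal, 1968). Qiu et al. (2026) found a design for which it is optimal for GTLS with a known covariance matrix. Linear shrinkage is optimal for isotropic signals when the population spectrum is that of an inverse Wishart matrix (see Bun et al., 2017).

This paper makes two contributions. The first is a characterization: a rule is optimal for some fingerprint under every spectrum exactly when it is operator monotone. The second concerns the comparison of linear and nonlinear shrinkage. The advantage of the minimum variance weight does not extend to all fixed fingerprints, and no other nonlinear weight has such an advantage either.

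Two tools are borrowed. The limits in Appendix A are of the kind obtained by Ledoit and Péché (2011) and Li and Li (2026), and a related singular integral operator appears in Robinson and Latimer (2025). The factorization in Appendix B follows the method of Rogers (1983) and Kwaśnicki (2019) for Lévy processes. The new steps are to show that the factorization yields an actual fingerprint, and to prove the converse.

Section 2 sets up the problem and Section 3 states the results. Section 4 gives explicit examples, and Section 5 is a discussion. The proofs are in the Supplementary Materials.

## 2 Regularized Fingerprinting

The model is
$$Y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N(0,\Sigma),$$
where $X$ is the $N\times p$ matrix of fingerprints. In the GLS setting $X$ is observed. In the GTLS setting each column is observed with an independent $\mathcal N(0,\Sigma)$ error, after the usual rescaling by ensemble sizes. Independent control runs $Z_1,\dots,Z_n\sim\mathcal N(0,\Sigma)$ give $S=n^{-1}\sum_iZ_iZ_i^\top$. A positive function $\delta$ defines the weight matrix $W=\delta(S)^{-1}$.

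**Assumption 1.** $N/n\to c\in(0,\infty)\setminus\{1\}$, while $p$ and $\beta$ are fixed.

**Assumption 2.** $\Sigma$ is positive definite with bounded norm. Its eigenvalue distribution converges to a law $H$, the *spectrum*, with compact support in $(0,\infty)$.

**Assumption 3.** $X$ is deterministic, and $N^{-1}X^\top\phi(\Sigma)X\to\int\phi\,d\Pi$ for every continuous $\phi$ on $[0,\infty)$. The *profile* $\Pi$ is a positive semidefinite $p\times p$ matrix measure on a bounded subset of $(0,\infty)$. Its total mass $M=\lim X^\top X/N$ is positive definite.

**Remark 1.** Assumption 3 is essentially conditions C3 and C5 of Li and Li (2026). Isotropic fingerprints have $\Pi=MH$. Every pair $(H,\Pi)$ occurs. Cut the support of $\Pi$ into $o(N)$ shrinking cells, place $p$ eigenvalues of a diagonal $\Sigma$ in each cell, and let the corresponding rows of $X$ be $\{N\Pi(\text{cell})\}^{1/2}$. Let the other eigenvalues be quantiles of $H$ and the other rows be zero. We write $H_s$ for the point mass at $s$. This spectrum describes the spiked models.

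The eigenvalue distribution of $S$ has a limit $F$. Let $\underline F$ be $cF$ plus mass $1-c$ at zero, which is a probability measure. Define
$$v(z)=\int\frac{d\underline F(\lambda)}{z-\lambda},\qquad r(z)=zv(z),\qquad R(w)=1+c\int\frac{\sigma w}{1-\sigma w}\,dH(\sigma).$$
The Marchenko–Pastur equation (Silverstein, 1995) reads
$$r(z)=R(v(z)).\tag{1}$$

The accuracy of the estimators is governed by the limits in probability
$$\Delta_1=\lim\frac{X^\top WX}N,\qquad \Delta_2=\lim\frac{X^\top W\Sigma WX}N,\qquad K=\lim\frac{\operatorname{Tr}\{(W\Sigma)^2\}}N .$$

**Lemma 1.** *Under Assumptions 1–3, let $\delta$ be continuous and positive on $[0,\infty)$. Then these limits and $\lim N^{-1}\operatorname{Tr}(W\Sigma)$ exist, are positive definite, and depend only on $(c,H,\Pi,\delta)$.*

The proof is in Appendix A. The same limits hold for a data-driven weight $\hat\Sigma^{-1}$ with $\|\hat\Sigma-\delta(S)\|\to0$ in probability. Put
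$$V(\delta)=\Delta_1^{-1}(\Delta_2+K\Lambda)\Delta_1^{-1}.\tag{2}$$
For GLS, the asymptotic covariance matrix of $\sqrt N(\hat\beta-\beta)$ is $V(\delta)$ with $\Lambda=0$. For GTLS it is $\Xi(\delta)=(1+\beta^\top\beta)V(\delta)$ with $\Lambda=(I_p+\beta\beta^\top)^{-1}$ (Li et al., 2020, Theorem 2).

A *rule* is a positive, locally Lipschitz function $\delta$ on $[0,\infty)$. It is *optimal for* $(H,\Pi)$ if
$$V(\delta)\preceq V(\tilde\delta)\quad\text{for every continuous positive }\tilde\delta\text{ on }[0,\infty).$$
The competitor $\tilde\delta$ may depend on $c$, $H$, $\Pi$ and $\beta$. An optimal rule minimizes both the trace loss and the determinant loss of Li et al. (2020).

## 3 Weight Matrix Characterization

A rule is *operator monotone* if $0\preceq S_1\preceq S_2$ implies $\delta(S_1)\preceq\delta(S_2)$ for matrices of every size. In words, control runs that vary more along every pattern give an estimate with more variance along every pattern. We treat GLS first and then GTLS.

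### 3.1 GLS

**Theorem 1.** *Fix $c$ and $p$, and let $\Lambda=0$. For a rule $\delta$, the following are equivalent.*

1. *$\delta$ is operator monotone.*
2. *For every spectrum $H$, there is a profile $\Pi$ such that $\delta$ is optimal for $(H,\Pi)$.*
3. *For every $s>0$, there is a profile $\Pi$ such that $\delta$ is optimal for $(H_s,\Pi)$.*

*If $\delta$ is real analytic on $(0,\infty)$, a single value of $s$ suffices in the third statement.*

Theorem 1 is the case $\Lambda=0$ of Theorem 2 below.

**Remark 2.** For $\rho>0$, the operator monotone rules include $\lambda+\rho$, the powers $(\lambda+\rho)^\alpha$ with $0\le\alpha\le1$, and the rules obtained by averaging several weights $(S+\rho_jI)^{-1}$.

Operator monotone rules are concave, so three familiar choices are excluded:

- eigenvalue clipping, $\max(\lambda,\rho)$;
- the ridge precision rule $\lambda/2+(\lambda^2/4+\rho)^{1/2}$ of van Wieringen and Peeters (2016);
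- polynomials of degree at least two that are positive on $[0,\infty)$.

The last two are analytic. Hence they are optimal for no fingerprint in any spiked model.

### 3.2 GTLS

With errors-in-variables, the best rule depends on the strength of the signal as well as its direction. The characterization nevertheless holds at every prescribed strength.

**Theorem 2.** *Fix $c$, $p$ and any $\Lambda\succeq0$ in (2), and let $\delta$ be a rule.*

*(a) Suppose that $\delta$ is operator monotone. For every $H$ and every $M\succ0$, there is a profile $\Pi$ of mass $M$ such that $\delta$ is optimal for $(H,\Pi)$. For this profile, $V(\delta)\prec V(\tilde\delta)$ unless $\tilde\delta$ is proportional to $\delta$ on the support of $F$. If $\delta$ is analytic at zero, the support of $\Pi$ is bounded away from zero.*

*(b) Suppose that for every $s>0$ there is a profile $\Pi$ such that $\delta$ is optimal for $(H_s,\Pi)$. Then $\delta$ is operator monotone. One value of $s$ suffices if $\delta$ is real analytic on $(0,\infty)$.*

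Parts (a) and (b) are proved in Appendices B and C.

We now compare the two weights studied by Li et al. (2020). Let $H$ have mean $\bar\sigma$ and variance $\operatorname{Var}(H)>0$. Up to scale, the Ledoit–Wolf linear estimator has the limiting rule
$$\delta_{\rm LS}(\lambda)=\lambda+\rho,\qquad \rho=c\bar\sigma^3/\operatorname{Var}(H).$$
The oracle minimum variance function is $\delta_{\rm MV}(\lambda)=\lambda/|r(\lambda+i0)|^2$ for $\lambda>0$, with $\delta_{\rm MV}(0)=1/\{(1-c)v(0)\}$ when $c>1$.

**Theorem 3.** *Suppose that $H$ is not a point mass. For every $c\neq1$, $p$, $\beta$ and $M\succ0$, there are $X$ and $\Sigma$ satisfying Assumptions 2–3, with $\|\Sigma^{-1}\|$ bounded, for which $\delta_{\rm LS}$ is optimal for GTLS. For these,*
$$\Xi(\delta_{\rm LS})\prec\Xi(\delta_{\rm MV}),$$
*unless there is a constant $k>0$ such that*
$$\{1-R(w)\}\{1-kR(w)\}=k\rho w\{1-c-R(w)\}\quad\text{for all nonreal }w.\tag{3}$$
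*The same statements hold for GLS. For each $c$, equation (3) confines $H$ to a two-parameter family of laws without atoms.*

The proof is in Appendix D.

**Remark 3.** Theorem 3 of Li et al. (2020) states the opposite inequality for the traces, assuming normal errors and the existence of the limits in Lemma 1. Its proof also uses isotropy of $X$. Our result shows that, for the oracle weight, a restriction of this kind is necessary. By Theorem 2(a), it remains necessary if $\delta_{\rm MV}$ is replaced by any other function not proportional to $\delta_{\rm LS}$ on the support of $F$.

## 4 Explicit Examples

For linear shrinkage and GLS with $p=1$, the profiles have a closed form. Given $\rho>0$ and $\theta>1$, define $\Pi$ by
$$\int\frac{d\Pi(\sigma)}{\sigma w-1}=\frac1{\Phi(w)},\qquad \Phi(w)=R(w)+\rho w-\theta.\tag{4}$$
Then $\lambda+\rho$ is optimal for $(H,\Pi)$. Its efficiency relative to GLS with known $\Sigma$ is $r(-\rho)$. Both facts are checked in Appendix D.

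**A spiked model.** Take $H=H_1$, $\rho=2c$ and $\theta=1+2c$. Then
$$\frac1{\Phi(w)}=\frac1{6c}\Big(\frac2{2w-1}+\frac1{w/2-1}\Big).$$
So for $\Sigma=\operatorname{diag}(2,\tfrac12,1,\dots,1)$ and $X=\sqrt N(\sqrt2,1,0,\dots,0)^\top$, no shrinkage improves on $S+2cI$. At $c=2$ its efficiency is $(\sqrt{41}-5)/2\approx0.70$, against $2/3$ for the identity weight.

**A model without outlying eigenvalues.** Let $H$ have density $\frac34\{1-(\sigma-2)^2\}$ on $[1,3]$. The Ledoit–Wolf parameter is $\rho=40c$. With $\theta=1+20c$,
$$\Phi(1/3)=-19c/6<0<35c/2=\Phi(1).$$
The function $\Phi$ increases on each side of $[1/3,1]$ and has nonreal boundary values inside, so it has no real zero. Stieltjes inversion in (4) gives
$$d\Pi(\sigma)=c\,|\Phi(1/\sigma+i0)|^{-2}\,dH(\sigma).$$
This profile is realized by a fingerprint whose coordinates in the eigenbasis of $\Sigma$ are all of the same order.

Here $R$ contains a logarithm, so (3) fails. The Ledoit–Wolf linear weight is therefore optimal, and strictly better than the minimum variance weight. By continuity, the strict inequality persists for GTLS once $X$ is multiplied by a large enough constant.

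## 5 Discussion

Operator monotonicity is a condition on the rule alone. It involves neither the ratio $c$ nor the noise in the fingerprints, yet it decides whether the rule can be optimal under every spectrum. In practice, linear and nonlinear shrinkage cannot be ranked without looking at the fingerprints, which supports selecting the weight as in Li and Li (2025, 2026). Theorem 2 also suggests a family to select from: positive combinations of the weights $(S+\rho I)^{-1}$. Every member of this family is the best choice for some fingerprint, whatever the spectrum.

The results are asymptotic, and optimality is among eigenvalue shrinkage weights. The profile may require $o(N)$ eigenvalues of $\Sigma$ outside the support of $H$. The necessity statement concerns one function used under many spectra, so it does not constrain $\delta_{\rm MV}$, which changes with $H$.

Two questions remain. Which rules are optimal for some fingerprint under one fixed, general spectrum? And which rules are undominated, although optimal for no single fingerprint?

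# Supplementary Materials

## A Limiting Variances and a Criterion for Optimality

### A.1 Preliminaries

Write $m_\mu(z)=\int d\mu(x)/(x-z)$. A *Pick function* is analytic on the upper half-plane $\mathbb C^+$ and has nonnegative imaginary part there. It is extended to the lower half-plane by conjugation. We use three classical facts (Löwner, 1934; Aronszajn and Donoghue, 1956; Schilling et al., 2012, Chapters 6, 7 and 12).

**(P1)** A Pick function has the form $a+bz+\int\{(x-z)^{-1}-x/(1+x^2)\}\,d\tau(x)$, with $b\ge0$ and $\tau\ge0$. It is analytic across an open real interval exactly when $\tau$ vanishes there, and it is then nondecreasing on that interval. If $b>0$, its reciprocal is $\int d\gamma(x)/(z-x)$ for a positive measure $\gamma$ of mass $1/b$.

**(P2)** The nonzero Pick functions are exactly the functions
$$\varphi(z)=\exp\Big[a+\int\Big\{\frac1{x-z}-\frac x{1+x^2}\Big\}\xi(x)\,dx\Big],\qquad a\in\mathbb R,\quad 0\le\xi\le1 .$$
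The *phase* $\xi(x)$ equals $\pi^{-1}\arg\varphi(x+i0)$ almost everywhere. On an interval where $\xi=0$ (respectively $\xi=1$), $\varphi$ is analytic and positive (respectively negative).

**(P3)** A *Stieltjes function* has the form $a+\int_{[0,\infty)}d\mu(t)/(z+t)$, with $a\ge0$ and $\mu\ge0$. A function $g$ is Stieltjes exactly when $zg(z)$ is Pick, and is analytic and nonnegative on $(0,\infty)$. A rule $\delta$ is operator monotone exactly when $1/\delta$ is Stieltjes.

We also use two results from random matrix theory. First, $\underline F$ has mass $(1-c)_+$ at zero and otherwise has a continuous density supported in an interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. Moreover, $v$ extends continuously from $\mathbb C^+$ to $(0,\infty)$ (Silverstein and Choi, 1995). It has no zero there, by (1) and $R(0)=1$.

Since $r=1-m_{\lambda\underline F}$, the function $-r$ is Pick and is analytic off $[\lambda_-,\lambda_+]$. Also $r(0)=(1-c)_+$, $0<r<1$ on $(-\infty,0)$, and $r>1$ on $(\lambda_+,\infty)$.

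Second, for $z<0$ and deterministic $\Theta$ of bounded trace norm,
$$\operatorname{Tr}\Theta\big[(S-z)^{-1}-\{r(z)\Sigma-z\}^{-1}\big]\to0\quad\text{almost surely}\tag{A.1}$$
(Rubio and Mestre, 2011).

For $\sigma>0$, the function $1/\{\sigma r(z)-z\}$ is Pick and behaves like $-1/z$ at infinity. It therefore equals $m_{Q_\sigma}$ for a probability measure $Q_\sigma$. Fix $L$ such that $[0,L]$ supports all the $Q_\sigma$ in use and eventually contains the spectrum of $S$.

By Stieltjes inversion, $Q_\sigma$ has positive density wherever $F$ does, and has an atom at zero if $c>1$. Thus its support contains that of $F$.

Put $\vartheta=\int\sigma Q_\sigma\,dH(\sigma)$. Equation (1) gives
$$1/r=1+c\,m_\vartheta.\tag{A.2}$$
Inverting (A.2) gives $d\vartheta=\delta_{\rm MV}\,dF$, which is the formula of Ledoit and Péché (2011).

For locally Lipschitz $f$ and $\lambda>0$, define
$$Uf(\lambda)=f(\lambda)-c\int\frac{f(x)-f(\lambda)}{x-\lambda}\,d\vartheta(x).\tag{A.3}$$
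This function is continuous and is bounded on $(0,L]$. With $e_z(\lambda)=1/(\lambda-z)$, we have $U1=1$ and, by (A.2), $Ue_z=e_z/r(z)$.

### A.2 Proof of Lemma 1

Let $z_1,z_2<0$ and $G_j=(S-z_j)^{-1}$. We claim that
$$\operatorname{Tr}\Theta\{G_1SG_2-r(z_1)r(z_2)G_1\Sigma G_2\}\to0\quad\text{in probability}.\tag{A.4}$$
Let $G_j'$ be the resolvent with $Z_1$ omitted. Then $G_jZ_1=r_jG_j'Z_1$, where $r_j=(1+Z_1^\top G_j'Z_1/n)^{-1}\in(0,1]$. By (A.1) and (A.2), $r_j\to r(z_j)$ in probability. Exchangeability gives
$$\mathbb E\operatorname{Tr}\Theta G_1SG_2=\mathbb E\big[r_1r_2\,Z_1^\top G_2'\Theta G_1'Z_1\big]=r(z_1)r(z_2)\,\mathbb E\operatorname{Tr}\Theta G_1'\Sigma G_2'+o(1),$$
because the quadratic form is bounded in $L^2$.

We may replace $G_j'$ by $G_j$, since $\mathbb E\|(G_j-G_j')y\|^2=O(1/n)$ uniformly in unit vectors $y$. Both traces in (A.4) are $O(n^{-1/2})$-Lipschitz functions of the underlying standard normal variables, so their variances tend to zero. This proves (A.4).

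Let $\mathcal R$ be the span of the $e_z$ with $z<0$. For $f,\phi\in\mathcal R$, (A.1) and (A.4) give
$$\frac{X^\top f(S)X}N\to\iint f\,dQ_\sigma\,d\Pi,\qquad \frac{X^\top f(S)\Sigma\phi(S)X}N\to\iint \lambda\,Uf\,U\phi\,dQ_\sigma\,d\Pi.\tag{A.5}$$
The same formulas with $\sigma\,dH$ in place of $d\Pi$ give the limits of $N^{-1}\operatorname{Tr}f(S)\Sigma$ and $N^{-1}\operatorname{Tr}f(S)\Sigma\phi(S)\Sigma$.

Expanding $e_z$ in powers of $1/z$ shows that $\mathcal R$ is dense in $C^1[0,L]$, and hence in $C[0,L]$. The left sides are eventually bounded linear or bilinear forms for the supremum norm, uniformly in $N$. So the limits exist for all continuous $f$ and $\phi$, and they are continuous in that norm.

Positivity of $\Delta_1$ and of $\lim N^{-1}\operatorname{Tr}(W\Sigma)$ is immediate. For $\Delta_2$ and $K$, take $p=1$ and $f=\phi$. The second limit in (A.5) increases with $\Pi$, on $\mathcal R$ and hence in general. The restriction of $\Pi$ to $[\varepsilon,\infty)$ can be realized with $\Sigma\succeq\varepsilon I$ when $\varepsilon$ is small. Therefore
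$$\lim \frac{X^\top\phi(S)\Sigma\phi(S)X}N\ \ge\ \varepsilon\int_{[\varepsilon,\infty)}\int\phi^2\,dQ_\sigma\,d\Pi.\tag{A.6}$$
For small $\varepsilon$, the right side is positive unless $\phi$ vanishes on the support of $F$. Applying this to the profiles $y^\top\Pi y$ and $\sigma\,dH$ completes the proof. ∎

### A.3 The criterion

Let $p=1$ and $\Lambda=\kappa\ge0$. Define
$$C(w)=\frac{\kappa}{cw}+\int\frac{d\Pi(\sigma)}{\sigma w-1}.\tag{A.7}$$
Write $\Delta_1(f)$ for the first limit in (A.5), and put
$$B(f,\phi)=\lim N^{-1}\operatorname{Tr}\{(XX^\top+\kappa\Sigma)f(S)\Sigma\phi(S)\}.$$
Then $V(\delta)=B(f,f)/\Delta_1(f)^2$ for $f=1/\delta$.

**Lemma 2.** *Let $\delta$ be a rule, $f=1/\delta$ and $g=Uf$.*

*(a) $\delta$ is optimal exactly when, for some $\theta>0$,*
$$\Delta_1(\phi)=\theta B(f,\phi)\quad\text{for all continuous }\phi.\tag{A.8}$$
*In that case $V(\delta)<V(\tilde\delta)$ unless $\tilde\delta$ is proportional to $\delta$ on the support of $F$.*

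*(b) If (A.8) holds, then $(v-\theta g)C(v)$ is real at each $\lambda>0$ where $v(\lambda+i0)$ is nonreal.*

*(c) If $g$ and $(v-\theta g)C(v)$ are analytic across $(0,\infty)$, then (A.8) holds.*

*Proof.* Only values on $[0,L]$ matter, so we may differentiate $V$ at $f$ in any direction $\phi$. This shows that (A.8) is necessary. Sufficiency follows from the Cauchy–Schwarz inequality for $B$, and the case of equality follows from (A.6). This proves (a).

Define two finite measures on $(0,L]$ by
$$\nu=\lambda\int Q_\sigma\,(d\Pi+\kappa\sigma\,dH),\qquad \nu^*=\lambda\int\sigma^{-1}Q_\sigma\,d\Pi .$$
Since $m_{\lambda Q_\sigma}=\sigma v/(\sigma v-1)$, equation (1) gives
$$m_{\nu^*}=vC(v)-\kappa/c,\qquad m_\nu=C(v)-\kappa z/c+\text{a real constant}.\tag{A.9}$$

For $z<0$, we have $r(z)\Delta_1(e_z)=m_{\nu^*}(z)$ and $r(z)B(f,e_z)=m_{g\nu}(z)$. The second identity follows from (A.5) when $f\in\mathcal R$. For Lipschitz $f$, approximate uniformly by elements of $\mathcal R$ with bounded Lipschitz constants. Their images under $U$ converge boundedly and pointwise to $g$ on $(0,L]$, so the identity extends.

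Hence (A.8) is equivalent to $\nu^*=\theta g\nu$. Stieltjes inversion in (A.9) now gives (b). For (c), write
$$m_{\nu^*-\theta g\nu}(z)=m_{\nu^*}(z)-\theta g(z)m_\nu(z)-\theta\int\frac{g(\lambda)-g(z)}{\lambda-z}\,d\nu(\lambda).$$
By (A.9) and the hypothesis, the right side is analytic across $(0,\infty)$. So $\nu^*-\theta g\nu=0$. ∎

## B Sufficiency of Operator Monotonicity

Fix $\ell>\lambda_+$ so large that $\sigma v(\ell)<1$ on the support of $H$.

### B.1 A change of variable for Pick functions

Lemma 2 determines $C$ only on the range of $v$, which is a proper part of the plane. To obtain a positive measure $\Pi$, we need control on a whole half-plane. The next lemma provides it.

**Lemma 3.** *Let $A$ be a Pick function, analytic on $(0,\ell)$, with $A(0):=A(0+)\in(0,\infty)$. There is a Pick function $\Phi_A$ such that*
$$\Phi_A(v(z))=\int\frac{A(\lambda)}{z-\lambda}\,d\underline F(\lambda).\tag{B.1}$$
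*It is analytic on $(-\infty,\varepsilon)$ for some $\varepsilon>0$, vanishes at zero, and has a positive linear coefficient in (P1). If $A$ is analytic at zero, the measure of $\Phi_A$ in (P1) has compact support.*

*Proof.* By (P1) and the finiteness of $A(0)$,
$$A(\lambda)=A(0)+b\lambda+\int\frac{\lambda}{x(x-\lambda)}\,d\tau(x),$$
where $\tau$ is carried by $(-\infty,0)\cup[\ell,\infty)$. The terms $1$ and $\lambda$ contribute $v$ and $R(v)-1$ to (B.1). Both are Pick functions of $v$.

For $x\in(-\infty,0)\cup[\ell,\infty)$, put
$$P_x(w)=\frac{R(w)-R(v(x))}{w-v(x)}=c\int\frac{\sigma\,dH(\sigma)}{(1-\sigma w)\{1-\sigma v(x)\}},\qquad \varphi_x(w)=\frac{wP_x(w)}{x\{x-P_x(w)\}}.$$
At $w=v(z)$, equation (1) gives
$$r(z)-r(x)=P_x(w)\{w-v(x)\},\qquad w(x-z)=\{x-P_x(w)\}\{w-v(x)\}.$$
Therefore
$$\int\frac{\lambda\,d\underline F(\lambda)}{x(x-\lambda)(z-\lambda)}=\frac{r(z)-r(x)}{x(x-z)}=\varphi_x(v(z)).$$

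We show that $\varphi_x$ is Pick. Since $1-\sigma v(x)>0$, the function $wP_x(w)$ is Pick, and so is $-1/\{wP_x(w)\}$. Also $P_x(0)=x-1/v(x)$, so
$$-\frac1{\varphi_x(w)}=x^2\Big\{-\frac1{wP_x(w)}+\frac1{wP_x(0)}\Big\}-\frac{x}{v(x)P_x(0)}\cdot\frac1w .$$
The expression in braces is a Pick function with its atom at zero removed, so it is Pick. The last term is Pick because $x/v(x)>0$ and $P_x(0)>0$. Thus $\varphi_x$ is Pick.

For $w<0$ we have $0<P_x(w)<P_x(0)$, and hence $x\{x-P_x(w)\}>0$. So $\varphi_x$ is analytic on $(-\infty,0)$.

Now set
$$\Phi_A(w)=A(0)w+b\{R(w)-1\}+\int\varphi_x(w)\,d\tau(x).$$
The integral converges absolutely at $w=v(z)$ for nonreal $z$. A mixture of Pick functions that converges absolutely at one nonreal point converges locally uniformly, and its measure in (P1) is the mixture of their measures. So $\Phi_A$ is Pick, satisfies (B.1), is analytic on $(-\infty,0)$, and has linear coefficient at least $A(0)$.

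The map $v$ is conformal at $z=\infty$, where it vanishes. Hence (B.1) shows that $\Phi_A$ is analytic at zero and vanishes there.

Finally, $P_x(w)=O(1/|w|)$ uniformly in $x$. If $\tau$ vanishes near zero, all the $\varphi_x$ involved are therefore analytic outside one disc. This gives the last assertion. ∎

### B.2 Proof of Theorem 2(a)

First let $p=1$ and $\Lambda=\kappa$.

*Step 1: factorization.* By (P3), $f=1/\delta=a+\int e_{-t}\,d\mu(t)$, and $\mu$ has no atom at zero. By Tonelli's theorem,
$$g=Uf=a+\int\frac{e_{-t}}{r(-t)}\,d\mu(t).$$
So $g$ is a positive Stieltjes function. It is bounded near zero because $f$ is Lipschitz there.

Put $\theta_+=v(\ell)/g(\ell)$. For $0\le\theta\le\theta_+$, the function
$$h_\theta(z)=\theta zg(z)-r(z)$$
is Pick. Let $\xi_\theta$ be its phase. Since $h_\theta$ is strictly increasing on $(\lambda_+,\infty)$ and $h_\theta(\ell)\le0$, we have $\xi_\theta=1$ on $(\lambda_+,\ell)$. Define
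$$E_\theta(z)=\frac1{\ell-z}\exp\int_0^\ell\frac{\xi_\theta(x)}{x-z}\,dx,\qquad A_\theta(z)=\frac{zE_\theta(z)}{h_\theta(z)}.$$
Replacing $\ell$ by $\lambda_+$ does not change $E_\theta$. So $E_\theta$ is analytic and nonzero off $[0,\lambda_+]$, and $E_\theta(z)\sim-1/z$ at infinity. Adding phases in (P2) shows that $A_\theta$ is Pick, with phase $(1-\xi_\theta)\mathbf 1_{\mathbb R\setminus[0,\ell]}$.

At $\theta=\theta_+$ we have $h_\theta(\ell)=0$, and $\xi_\theta=0$ on $(\ell,\infty)$. For this value we also use a second pair,
$$E_*=(\ell-z)E_{\theta_+},\qquad A_*=(\ell-z)A_{\theta_+}.$$
Here $E_*(\infty)=1$, and $A_*$ is Pick with phase $(1-\xi_{\theta_+})\mathbf 1_{(-\infty,0)}$.

For each of these pairs $(E,A)$,
$$E=(\theta g-v)A,\tag{B.2}$$
and $A$ is analytic and positive on $(0,\ell)$. Moreover $1/A=h_\theta/(zE)$ is analytic on all of $(0,\infty)$, because the simple zero of $E_*$ at $\ell$ is cancelled by that of $h_{\theta_+}$.

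We also have $0<A(0+)<\infty$. If $c<1$, then $h_\theta(0+)=c-1<0$. So $\xi_\theta=1$ just to the right of zero, and $E$ has a simple pole at zero. If $c>1$, then $h_\theta(x)/x\to\theta g(0+)-v(0)\in(0,\infty)$ as $x\downarrow0$. So $\xi_\theta=0$ just to the right of zero, and $E$ is analytic and nonzero at zero. In both cases $A=zE/h_\theta$ has a finite nonzero limit.

*Step 2: change of variable.* By (B.2),
$$E(z)+\int\frac{A(\lambda)}{z-\lambda}\,d\underline F=\theta g(z)A(z)-\int\frac{A(z)-A(\lambda)}{z-\lambda}\,d\underline F .$$
The left side is analytic off $[0,\lambda_+]$ and has at most a simple pole at zero. The right side is analytic across $(0,\ell)$ and is $o(1/z)$ as $z\downarrow0$. So the function is entire, and it equals its limit $E(\infty)$.

Thus $\Phi=\Phi_A-E(\infty)$ satisfies $\Phi(v(z))=-E(z)$. By (B.2),
$$\frac{v-\theta g}{\Phi(v)}=\frac1A\quad\text{is analytic across }(0,\infty).\tag{B.3}$$
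Write $\Phi_\theta$ and $\Phi_*$ for the functions obtained from the two kinds of pair.

*Step 3: the profiles.* By Lemma 3 and (P1), $1/\Phi(w)=\int d\gamma(\omega)/(w-\omega)$ for a finite positive measure $\gamma$. The function $\Phi$ is analytic and strictly increasing on $(-\infty,\varepsilon)$. Also
$$\Phi_*(0)=-1,\qquad \Phi_\theta(0)=0,\qquad \Phi_\theta'(0)=1 .$$
So $\gamma$ is carried by $[\varepsilon',\infty)$ for some $\varepsilon'>0$, apart from a unit atom at zero in the case of $\Phi_\theta$. Substituting $\sigma=1/\omega$ gives
$$\frac1{\Phi_\theta(w)}=\frac1w+\int\frac{d\Pi_\theta(\sigma)}{\sigma w-1},\qquad \frac1{\Phi_*(w)}=\int\frac{d\Pi_*(\sigma)}{\sigma w-1}.\tag{B.4}$$
Here $\Pi_\theta$ and $\Pi_*\ne0$ are finite positive measures on bounded subsets of $(0,\infty)$.

Compare (B.4) with (A.7). By (B.3) and Lemma 2(c), $\delta$ is optimal for every nonzero profile of the form
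$$\frac\kappa c\,\Pi_\theta\quad(0<\theta\le\theta_+)\qquad\text{or}\qquad \frac\kappa c\,\Pi_{\theta_+}+t\,\Pi_*\quad(t\ge0).\tag{B.5}$$
The strict inequality in the theorem follows from Lemma 2(a).

If $\delta$ is analytic at zero, then $\mu$ vanishes near zero, so $g$ and $A$ are analytic there. By Lemma 3, $\gamma$ then has compact support. Hence the supports of these profiles are bounded away from zero.

*Step 4: the signal strength.* As $z\to\infty$,
$$-\frac1{E_\theta(z)}=z-\int_0^\ell(1-\xi_\theta)\,dx+o(1),\qquad \frac1{v(z)}=z-c\bar\sigma+o(1).$$
By (B.4), the mass of $\Pi_\theta$ is $\int_0^\ell(1-\xi_\theta)\,dx-c\bar\sigma$. This is continuous in $\theta$ by dominated convergence, since for each $\theta$ we have $h_\theta(x+i0)\ne0$ almost everywhere.

At $\theta=0$, we have $\xi_0=1$ outside $[0,\ell]$, so $A_0$ is constant. Then $\Phi_0(w)=w$ and $\Pi_0=0$. The masses of the profiles (B.5) therefore cover $(0,\infty)$.

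*Step 5: several forcings.* Choose an invertible $T$ with $M=TT^\top$ and $\Lambda=T\operatorname{diag}(\kappa_1,\dots,\kappa_p)T^\top$. Let $\Pi^{(i)}$ be a scalar profile of unit mass constructed above for $\kappa_i$. Put $\Pi=T\operatorname{diag}(\Pi^{(i)})T^\top$. For every competitor,
$$V(\tilde\delta)=T^{-\top}\operatorname{diag}\{V_i(\tilde\delta)\}\,T^{-1},$$
where $V_i$ is the scalar variance for $(\Pi^{(i)},\kappa_i)$. All assertions follow from the scalar case. ∎

## C Necessity of Operator Monotonicity

We prove Theorem 2(b).

*Step 1: reduction to one forcing.* Suppose that $\delta$ is optimal, and let $f=1/\delta$. Choose $y\ne0$ and $\theta>0$ with $\Delta_1y=\theta(\Delta_2+K\Lambda)y$, and hold $u=\Delta_1y$ fixed. The derivative of $u^\top Vu$ at $f$ in the direction $\phi$ vanishes. It equals
$$2\{B(f,\phi)-\theta^{-1}\Delta_1(\phi)\},$$
where the two forms are those of the scalar profile $y^\top\Pi y$ with $\kappa=y^\top\Lambda y$. So we may assume that $p=1$ and that (A.8) holds. By rescaling, we may also take $s=1$.

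*Step 2: analytic continuation.* For $H_1$, equation (1) is $zv^2-(z+1-c)v+1=0$. We have $\lambda_\pm=(1\pm\sqrt c)^2$, and $\vartheta=F$ is the Marchenko–Pastur law. The second root is $v^*=1/r$. For $z\in\mathbb C^+$, $v$ lies in the lower half-plane and $v^*$ in the upper. On $(\lambda_-,\lambda_+)$ the two roots are nonreal and conjugate.

By (A.7), $\Phi=1/C$ is a nonconstant Pick function that is analytic and negative on $(-\infty,0)$. The following are therefore nonzero Pick functions of $z$:
$$D=z(v^*-v)=\sqrt{(z-\lambda_-)(z-\lambda_+)},\qquad E=-\Phi(v),\qquad J=\Phi(v^*)-\Phi(v).$$
Define $h=DE/J$, which is analytic on $\mathbb C^+$.

By Lemma 2(b), $(v-\theta g)/\Phi(v)=(v^*-\theta g)/\Phi(v^*)$ on $(\lambda_-,\lambda_+)$. Solving for $g$ gives
$$\theta\lambda g(\lambda)-r(\lambda)=h(\lambda),\qquad\lambda_-<\lambda<\lambda_+.\tag{C.1}$$
So $\tilde g=(h+r)/(\theta z)$ is analytic on $\mathbb C^+$ and has boundary values $g$ on this interval.

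By (A.2) and (A.3), the boundary values on the same interval satisfy
$$f=r\,(g+c\,m_{f\vartheta}).\tag{C.2}$$
The function $m_{f\vartheta}$ is continuous up to the interval because its density is locally Lipschitz there. Thus $r(\tilde g+c\,m_{f\vartheta})$ is analytic on $\mathbb C^+$ with the continuous real boundary values $f$. By Schwarz reflection, $f$ is analytic on $(\lambda_-,\lambda_+)$.

If the hypothesis holds for every $s$, then $f$ is analytic on every $(s\lambda_-,s\lambda_+)$, and hence on $(0,\infty)$. From here on we use only this analyticity and the single value $s=1$.

By (A.3), $g$ is analytic near $(0,\infty)$, and (C.2) holds at nearby nonreal points. The identity theorem gives $\tilde g=g$ at such points of $\mathbb C^+$. So $h=\theta zg-r$ near the whole positive axis.

*Step 3: $h$ is a Pick function.* The function
$$\alpha=\arg D+\arg E-\arg J\in(-\pi,2\pi)$$
is a bounded harmonic branch of $\arg h$ on $\mathbb C^+$. It suffices to show that its boundary values lie in $[0,\pi]$ almost everywhere.

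On $(0,\lambda_-)$ and $(\lambda_+,\infty)$, the function $h$ is real analytic. There $\alpha$ is a nonincreasing step function with values in $\pi\mathbb Z$, since it drops by $k\pi$ at a zero of order $k$. We take the four intervals in turn.

- On $(-\infty,0)$, we have $\arg D=\pi$, and $\arg E=0$ because $v<0$. So $\alpha=\pi-\arg J\in[0,\pi]$.

- On $(0,\lambda_-)$, we have $\arg D=\pi$, so $\alpha\ge0$. If $c>1$, then $v<0$, so $\arg E=0$ and $\alpha\le\pi$. If $c<1$, then $h(0+)=c-1<0$, so $\alpha=\pi$ near zero and $\alpha\le\pi$ throughout.

- On $(\lambda_-,\lambda_+)$, we have $\operatorname{Im}h=-\operatorname{Im}r>0$. So $\alpha\in(0,\pi)$.

- On $(\lambda_+,\infty)$, we have $\arg D=0$, so $\alpha\le\pi$. Suppose that $\alpha=-\pi$ on some $(x_0,\infty)$. Then $\arg E=0$ and $\arg J=\pi$ almost everywhere on it. By (P1) and (P2), $E$ and $J$ are nondecreasing there, with $E>0>J$. Since $D(x)\sim x$, this gives $\limsup_{x\to\infty}h(x)/x<0$. But (C.2) gives $h(x)/x=\theta f(x)/r(x)+o(1)$, and $f>0$. This is a contradiction, so $\alpha\ge0$.

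Hence $h$ is Pick.

*Step 4: conclusion.* The function $\theta zg=h+r$ is real analytic on $(0,\infty)$. So on $(0,\infty)$ the measure of $h$ in (P1) equals $\lambda\,d\underline F$, which is the measure of $-r$. Removing it shows that $zg$ is Pick. This function is nondecreasing on $(0,\infty)$ and tends to zero at $0+$, so it is nonnegative there.

By (P3), $g=a+\int e_{-t}\,d\mu(t)$ with $a\ge0$ and $\mu\ge0$. Since $g$ is bounded near zero, $\int t^{-1}d\mu<\infty$.

The Stieltjes function $f_1=a+\int r(-t)e_{-t}\,d\mu(t)$ is continuous on $[0,\infty)$, and $Uf_1=g$ by Tonelli's theorem. So $\phi=f-f_1$ satisfies $U\phi=0$. As in (C.2), this gives
$$\phi=c\,r\,m_{\phi\vartheta}$$
at nonreal points near $(0,\infty)$.

The right side vanishes at infinity and is analytic off $[\lambda_-,\lambda_+]$, because for $c>1$ the pole at zero is cancelled by $r(0)=0$. The left side continues it across $[\lambda_-,\lambda_+]$. By Liouville's theorem, $\phi=0$. Thus $1/\delta=f_1$ is Stieltjes, and $\delta$ is operator monotone by (P3). ∎

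## D Linear Shrinkage

### D.1 Proof of Theorem 3

The rule $\delta_{\rm LS}$ is operator monotone and analytic at zero. Theorem 2(a) and Remark 1 give $X$ and $\Sigma$, with $\|\Sigma^{-1}\|$ bounded, for which it is optimal.

Since $c\ne1$, the nonzero eigenvalues of $S$ stay bounded away from zero. So $\delta_{\rm MV}$ can be modified near zero to be continuous and positive on $[0,\infty)$, without changing the weight or its values on the support of $F$. Theorem 2(a) then gives the strict inequality, unless $\delta_{\rm MV}=k(\lambda+\rho)$ on that support for some $k>0$.

In the exceptional case $d\vartheta=k(\lambda+\rho)\,dF$, so $m_\vartheta=k\{1+(z+\rho)m_F\}$. Substituting (A.2) and $m_F=(1-c-r)/(cz)$ gives
$$(1-r)(1-kr)=k\rho v(1-c-r).$$
By (1) and analytic continuation, this is (3).

For given $(k,\rho)$, the quadratic equation (3) has at most two analytic solutions $R$, and $R$ determines $H$. Its leading coefficient is the constant $k$, so $R$ is bounded on bounded sets. Hence $H$ has no atoms. ∎

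### D.2 The profiles of Section 4

The function $\Phi$ in (4) is Pick, has linear coefficient $\rho$, and is analytic on $(-\infty,0]$ with $\Phi(0)=1-\theta<0$. As in (B.4), it defines a profile, and $\int\sigma^{-1}d\Pi=1/\rho$.

Take $f=r(-\rho)e_{-\rho}$, so that $g=e_{-\rho}$. By (1), $(v-\theta g)/\Phi(v)=1/(z+\rho)$. Lemma 2(c) then gives optimality.

Finally, $\Phi(v(-\rho))=-\theta$, so (A.9) gives $\Delta_1(f)=-v(-\rho)/\theta$. By (A.8), $V=1/\{\theta\Delta_1(f)\}=-1/v(-\rho)$. With known $\Sigma$ the variance is $\rho$, so the efficiency is $-\rho v(-\rho)=r(-\rho)$. ∎
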